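# The Bound $\sigma\le 1/4$ for the Hybrid PRP$^{**}$ Method Is Sharp on Convex Quadratics, but Not on Quadratics of Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

The hybrid conjugate gradient method PRP$^{**}$ of Alhawarat, Mamat, Rivaie, and Salleh generates descent directions when the strong Wolfe-Powell parameter satisfies $\sigma\le1/4$. We ask whether this bound can be raised if every strong Wolfe-Powell step is to be allowed. For each $\sigma>1/4$ we construct a strictly convex quadratic, with dimension and condition number depending on $\sigma$, on which the method reaches an ascent direction without using its restart formula. In contrast, on convex quadratics with condition number at most $\kappa$, sufficient descent holds up to $\sigma=1/4+c(\kappa)$ in every dimension, where $c(\kappa)>0$ is not explicit. This gain does not extend to strongly convex functions, even in two variables. For one such function, sufficient descent fails at $\sigma=1/4$ itself.

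## 1. Introduction

Conjugate gradient (CG) methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ through the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
where $g_k=\nabla f(x_k)$. The strong Wolfe-Powell (SWP) line search accepts any $\alpha_k>0$ with
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2}$$
Throughout, $0<\delta<\min\{\sigma,1/4\}$. A *run* is a finite or infinite sequence (1) with nonzero gradients, in which every step taken follows a descent direction and satisfies (2). The sufficient descent condition asks for a constant $c>0$ such that
$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k.\tag{3}$$

Alhawarat et al. [1] combined the Polak-Ribière-Polyak (PRP) coefficient with the NPRP coefficient of Zhang [2]:
$$\beta_k^{\mathrm{PRP}^{**}}=\begin{cases}\dfrac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},&|g_k^Tg_{k-1}|<\|g_k\|^2,\\[2mm]\dfrac{\|g_k\|^2-(\|g_k\|/\|g_{k-1}\|)|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2},&\text{otherwise.}\end{cases}\tag{4}$$
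Their Theorem 3 asserts (3) for $\sigma\le1/4$. The switch in (4) is the case $\nu=1$ of Powell's restart test [3],
$$|g_k^Tg_{k-1}|<\nu\|g_k\|^2.\tag{5}$$

The underlying induction is due to Al-Baali [4], who treated the Fletcher-Reeves (FR) method, and Touati-Ahmed and Storey [5] applied it to hybrids. Dai and Yuan [6] proved descent under Powell's test for a family containing PRP. For PRP the induction requires $(1+\nu)\sigma\le1/2$.

The closest negative results are the examples of Dai and Yuan [7], in which FR produces an ascent direction once its line search conditions are relaxed. Unsafeguarded PRP can lose descent for every $\sigma$ (see [8]). Overshooting the minimizer of a parabola is enough, but (4) intercepts that step. Other counterexamples concern global convergence [9], rates under exact line search [10], and vector optimization [11]. We know of no earlier determination of the descent threshold of (4) or (5) on quadratics.

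We prove three results.

* The bound $\sigma\le1/(2+2\nu)$ is optimal on strictly convex quadratics of unrestricted dimension and condition number, for every $\nu>0$ and every restart formula (Theorem 2).
* For method (4), the bound $1/4$ can be raised on convex quadratics of bounded condition number, uniformly in the dimension (Theorem 6).
* For a certain fixed condition number, it cannot be raised on strongly convex functions of two variables, and (3) can fail there at $\sigma=1/4$ (Theorem 7).

Section 2 explains why quadratics are a delicate case. Section 3 treats them, Section 4 gives the nonquadratic example, and Section 5 concludes.

## 2. Motivation and the Basic Recursions

Put
$$r_k=-\frac{g_k^Td_k}{\|g_k\|^2},\quad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad T_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \rho_k=\frac{\beta_{k+1}}{T_k},\quad v_k=\frac{\|d_k\|^2}{\|g_k\|^2}.$$
From (1),
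$$r_1=1,\qquad r_{k+1}=1+\rho_kl_kr_k,\qquad v_{k+1}=2r_{k+1}-1+\rho_k^2T_kv_k.\tag{6}$$
Formula (4) has two cases.

*Case A.* PRP is used. Then $\rho_k=1-g_{k+1}^Tg_k/\|g_{k+1}\|^2\in(0,2)$.

*Case B.* NPRP is used. Then $\rho_k\in[0,1]$.

Hence $\sigma\le1/4$ gives $0<r_k<2$ by induction. To lose descent with $\sigma$ just above $1/4$, a run must first bring $r_k$ close to 2. This takes many consecutive steps with $\rho_k\approx2$ and $l_k\approx1/4$. On a quadratic, one symmetric matrix must produce all of them, so they cannot be prescribed one at a time.

On a quadratic we also have
$$f(x_{k+1})-f(x_k)=\tfrac12(1+l_k)\alpha_kg_k^Td_k.\tag{7}$$
Whenever (7) holds, $|l_k|\le\min\{\sigma,1/2\}$ implies (2).

The following family will appear twice. Let $\tau=6^{-1/2}$ and $0\le\rho\le2$, and define $\vartheta\in(0,\pi/2)$ by $\cos2\vartheta=(1-\rho)\tau$. The *zigzag*
$$g_k=\tau^k\big(\cos\vartheta,\,(-1)^k\sin\vartheta\big),\qquad d_k=-\operatorname{diag}\Big(\frac1{1-\rho\tau},\frac1{1+\rho\tau}\Big)g_k\tag{8}$$
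satisfies the PRP recursion with constant step $\alpha$ for the Hessian
$$\alpha^{-1}\operatorname{diag}\big((1-\tau)(1-\rho\tau),\,(1+\tau)(1+\rho\tau)\big).$$
It has
$$\rho_k=\rho,\quad T_k=\frac16,\quad r_k=1+\frac{\rho}{6-\rho^2},\quad l_k=\frac1{6+\rho-\rho^2},\quad v_k\le9.\tag{9}$$
For $\rho=2$ it is extremal, with $r_k=2$, $l_k=1/4$, and $v_k=9$. It does not start with $d=-g$, however, and Section 3.2 shows that no run with $\sigma\le1/4$ on a fixed convex quadratic can approach it. Our quadratic counterexample uses a different mechanism.

## 3. The Descent Properties of $\beta_k^{\mathrm{PRP}^{**}}$ on Convex Quadratics

### 3.1. Loss of descent for every $\sigma>1/4$

We use widely separated eigenvalues. The gradient visits the eigenvectors in increasing order of eigenvalue and then in decreasing order. The first half of the run prepares the errors that drive the second half. Prescribing the behavior of CG with exact line search goes back to Hestenes and Stiefel [12], and our coordinates resemble the classical Stieltjes string form of a three-term recurrence.

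**Lemma 1.** *Let $R>1$, $0<\varepsilon<1$, and $N\ge2$. Let $s_0,\dots,s_N$ satisfy $s_N\ne0$ and, for $i<N$, $0<s_i\le2$ and $E_i:=s_i-s_{i+1}/R>0$. Suppose that*
$$E_0\le E_1,\qquad s_0<\frac{R-1}{2R^2},\qquad\sum_{i<N}R^{-i}E_i\le\frac{\varepsilon^2}4.\tag{10}$$
*Then there are $q_1,\dots,q_N\in[0,s_0+\varepsilon]$ with the following property. For all small $\eta>0$, the quadratic $\frac12x^TAx$ with $A=\operatorname{diag}(1,\eta,\dots,\eta^N)$ has a PRP sequence $x_{-N},\dots,x_N$, with positive steps and $d_{-N}=-g_{-N}$, such that as $\eta\to0$,*
$$r_{-i}\to1+q_i,\quad\rho_{-i}\to1,\quad\rho_{i-1}\to R\quad(1\le i\le N),\qquad r_i\to1+s_i\quad(0\le i\le N).$$

*Proof. Step 1: reformulation.* Take nodes $t_{-N}<\dots<t_N$ and nonzero vectors $z_k=(z_k^0,\dots,z_k^N)$. Put
$$m_k=t_{k+1}-t_k,\qquad V_k=\frac{z_{k+1}-z_k}{m_k},\qquad J_k=V_{k-1}-V_k,\qquad\omega_k=J_k^Tz_k.$$
Here $V_{-N-1}=0$, while $J_N$ is a free vector which defines $V_N$. Suppose that
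$$J_k=b_kAz_k,\quad b_k>0\qquad(|k|\le N),\tag{11}$$
$$\omega_k=J_{k+1}^T(z_{k+1}-z_k)\qquad(-N\le k<N).\tag{12}$$
Set $x_k=A^{-1/2}z_k$, $d_k=A^{-1/2}V_k/b_k$, and $\alpha_k=m_kb_k$. Then (11) gives (1) with $\beta_{k+1}=b_k/b_{k+1}$, and (12) says that this is the PRP coefficient. Moreover,
$$\rho_k=\frac{\omega_k}{\omega_{k+1}},\qquad r_k=-\frac{z_k^TV_k}{\omega_k}=1-\frac{z_k^TV_{k-1}}{\omega_k}.\tag{13}$$
Write $j=|k|$ and $\hat b_k=J_k^j/z_k^j$. If $\hat b_k>0$, then (11) is equivalent to
$$J_k^i=\eta^{i-j}\hat b_kz_k^i\quad(i>j),\qquad z_k^i=\eta^{j-i}J_k^i/\hat b_k\quad(i<j).\tag{14}$$
The system (12), (14) is smooth at $\eta=0$. We shall find a regular solution there.

*Step 2: the nodes.* For a parameter $u_0>0$ and $0\le i\le N$, put
$$w_i=R^{-i},\quad t_i=-w_is_i,\quad u_i=u_0+\sum_{j<i}E_j,\quad H_i(t)=-t+\frac{t_i-t}{u_i}.$$
For $i<N$ we have $m_i=w_iE_i>0$, and we set
$$C_i=\frac1{u_i}-\frac1{u_{i+1}},\qquad\theta_i=t_i-w_iu_i.$$
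Define $C_N>0$ and $\theta_N$ by $H_N(t)=C_N(\theta_N-t)$. Subtracting consecutive functions $H_i$ shows that
$$H_i(t)=\sum_{j\ge i}C_j(\theta_j-t).\tag{15}$$

Let $t_{-1}=\theta_0$ and, for $1\le i<N$, define
$$\phi_i=\frac{\theta_i-t_{-i}}{u_i},\quad\pi_i=C_i(\theta_i-t_{-i})=\frac{\phi_iE_i}{u_{i+1}},\quad\theta_i-t_{-i-1}=\frac{\theta_i-t_{-i}}{1-\pi_i}.$$
For $i\le N-2$ we have $\theta_{i+1}-\theta_i=(w_i-w_{i+1})u_{i+1}$. Therefore
$$\phi_1=1-w_1,\qquad\phi_{i+1}=w_i-w_{i+1}+\frac{\phi_iu_i}{u_{i+1}-\phi_iE_i}.$$
By induction, $0<\phi_i\le1-w_i$. Thus $0<\pi_i<1$, and the nodes are well defined and increasing.

*Step 3: the choice of $u_0$.* Put $q_i=H_i(t_{-i})-1$ for $1\le i\le N$. For $i<N$, put
$$p_i=H_i(\theta_i)=w_i-\theta_i=w_i(1+s_i+u_i).$$
The numbers $p_i$ are positive and decreasing. Since $t_{-i}=(1-\pi_i)t_{-i-1}+\pi_i\theta_i$, equation (15) gives
$$q_1=s_0+u_0,\qquad q_i=(1-\pi_i)q_{i+1}+\pi_ip_i.\tag{16}$$

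For $u_0=\varepsilon$ we have $\pi_ip_i\le4m_i/\varepsilon$, so $\sum\pi_ip_i\le\varepsilon$ by (10). Induction in (16) then yields $q_N\ge s_0>0$.

As $u_0\to0$, we have $q_1\to s_0$, while $\pi_1p_1$ has a limit of at least $w_1(1-w_1)/2>s_0$. Hence $q_2<0$, and then $q_N<0$, for small $u_0$.

Choose $u_0\in(0,\varepsilon)$ with $q_N=0$. Backward induction in (16) gives $q_{i+1}<q_i<p_i$. Consequently $0\le q_i\le s_0+\varepsilon$.

*Step 4: the solution at $\eta=0$.* Set
$$z_k^i=\sqrt{C_i}\,(\theta_i-t_k)\quad(|k|\le i),\qquad z_k^i=0\quad(|k|>i).\tag{17}$$
Then $J_k^i=0$ for $i>|k|$, so $\omega_k=J_k^{|k|}z_k^{|k|}$. For $1\le i<N$,
$$\omega_{-i}=\frac{C_i(\theta_i-t_{-i})^2}{t_{-i}-t_{-i-1}}+C_i(\theta_i-t_{-i})=1,\qquad\omega_{-N}=C_N(\theta_N-t_{-N})=1.\tag{18}$$
For $0\le i<N$ we find $z_i^i=-\sqrt{C_i}\,w_iu_i$ and $J_i^i=-\sqrt{C_i}\,u_{i+1}/E_i$, so $\omega_i=w_i$. Since $\sqrt{C_N}z_N^N=w_Ns_N\ne0$, we can choose $J_N^N$ so that $\omega_N=w_N$. All $\hat b_k$ are now positive, and (14) holds at $\eta=0$.

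We check (12). For $k<0$ we have $J_{k+1}^Tz_k=0$, so it reads $\omega_k=\omega_{k+1}$, which holds. For $k=i\in[0,N-2]$ it reads
$$\omega_i=\frac{(z_i^i)^2}{m_i}+m_iC_{i+1}\Big(1+\frac{t_{i+1}-\theta_{i+1}}{m_{i+1}}\Big).\tag{19}$$
The right side equals $w_iu_i/u_{i+1}+w_iE_i/u_{i+1}=w_i$. The equation for $k=N-1$ is solved by choosing $J_N^{N-1}$, whose coefficient is $-z_{N-1}^{N-1}\ne0$. The remaining entries of $J_N$ are set to zero.

By (13) and (15), this solution has
$$r_{-i}=H_i(t_{-i})=1+q_i,\qquad r_i=1+H_i(t_i)/w_i=1+s_i,$$
and it has the stated values of $\rho_k$.

*Step 5: regularity.* At $\eta=0$, equations (14) say that $z_k^i$ vanishes for $|k|>i$ and is an affine function of $t_k$ for $|k|\le i$. Given the nodes and the values $z_{\pm i}^i$, this is a nonsingular linear system for the other $z_k^i$. We eliminate those unknowns. Local coordinates on the solution set are the nodes, $z_0^0$, $J_N$, and the pairs $(C_i,\theta_i)$ in (17) for $i\ge1$.

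In these coordinates, (12) is equivalent to the equations (19) for $i=0,\dots,N-2$, the equations $\omega_{-i}=\omega_0$ for $i=1,\dots,N$, and the equation for $k=N-1$. Differentiate them, in this order, with respect to
$$C_1,\dots,C_{N-1};\qquad t_{-2},\dots,t_{-N},\,C_N;\qquad J_N^{N-1}.$$
By the expressions in (18) and (19), the Jacobian is triangular with nonzero diagonal. The implicit function theorem continues the solution to small $\eta>0$, and Step 1 finishes the proof. $\square$

**Theorem 2.** *Let $\nu>0$ and $\sigma>1/(2+2\nu)$. There is a strictly convex quadratic with a PRP run which ends in an ascent direction, although (5) holds and $\beta_k>0$ at every iteration. For $\nu=1$ it is a run of method (4), and its dimension and length are $O(\log\frac1{\sigma-1/4})$ as $\sigma\downarrow1/4$.*

*Proof.* Choose $R\in(1,1+\nu)$ and $\sigma'<\min\{\sigma,1/2\}$ with $\gamma:=R\sigma'\in(1/2,1)$. Put $\varepsilon=\sigma'/2$. Starting from a small $s_0>0$, let
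$$s_{i+1}=\min\{\tfrac12(1+R)s_i,\ \gamma(1+s_i)\}\qquad\text{while }s_i<1.$$
The increments are bounded below by a positive number, so we reach $s_{N-1}\in[1,2)$. Set $s_N=-\gamma(1+s_{N-1})<-1$.

All $E_i$ are positive, and $E_{N-1}\le2s_{N-1}$. Telescoping gives $\sum R^{-i}E_i\le2s_0$. For small $s_0$ the first two updates use the first entry of the minimum, so $E_0\le E_1$, and (10) holds.

Apply Lemma 1. By (6), $l_k=(r_{k+1}-1)/(\rho_kr_k)$. Its limit lies in $[0,\sigma']$ for $k<N-1$ and equals $-\sigma'$ for $k=N-1$. For small $\eta$, therefore, $r_k>0$ for $k<N$, every step satisfies (2) by (7), and $r_N<0$. Also $\rho_k>0$ and $|1-\rho_k|<\nu$, which is (5).

Now let $\nu=1$ and $\Delta=\sigma-1/4\le1/10$. Take $R=2-\Delta$, $\sigma'=1/4+\Delta/2$, and $s_0$ a small absolute constant. The first entry of the minimum is used $O(1)$ times. Each use of the second multiplies the distance from $s_i$ to $\gamma/(1-\gamma)\ge1+2\Delta$ by $\gamma\le0.6$. Hence $N=O(\log(1/\Delta))$. $\square$

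The restart formula is never called in this run, so replacing NPRP by another formula cannot improve the bound. The length is optimal up to a constant factor. Indeed, for method (4) on any function and $\sigma<1/2$, recursion (6) shows that $r_k\le0$ requires $(2\sigma)^k\le4\sigma-1$.

### 3.2. Sufficient descent beyond $1/4$ at bounded condition number

We now consider method (4) on a quadratic whose Hessian $A$ is positive definite with condition number at most $\kappa$. Constants $C$ and all $O(\cdot)$ terms may depend on $\kappa$ but not on the dimension. Put
$$e_k=2-r_k,\qquad a_k=2-\rho_k>0,\qquad h_k=(1-l_k)r_k,\qquad\mu_k=(\rho_k-1)T_k.$$
Let $D_k$ be the distance from $(r_k,\rho_k,T_k,v_k)$ to the extremal values $(2,2,1/6,9)$.

The argument has two parts. A run that keeps $r_k$ near 2 must come close to the extremal zigzag. Near the zigzag, a monotone quantity keeps $e_k$ away from zero.

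Suppose that $\rho_{k-1},\rho_k>1$, so that both steps are in Case A. Then $g_{k+1}^Tg_k=-\mu_k\|g_k\|^2$. Multiply $A(d_k+g_k)=\beta_k(g_k-g_{k-1})/\alpha_{k-1}$ by $d_k$ and by $g_k$. The first product gives
$$h_k-1-\mu_k=\frac{\alpha_k}{\alpha_{k-1}}\rho_{k-1}^2T_{k-1}(h_{k-1}-1).\tag{20}$$
When $h_{k-1}\ne1$, the second shows that the forms $I$ and $\alpha_kA$, evaluated on the pair $(g_k,d_k)/\|g_k\|$, have matrices
$$\begin{pmatrix}1&-r_k\\-r_k&v_k\end{pmatrix},\quad\begin{pmatrix}\gamma_k&-1-\mu_k\\-1-\mu_k&h_k\end{pmatrix},\qquad\gamma_k=1+\mu_k+\frac{h_k-1-\mu_k}{h_{k-1}-1}.\tag{21}$$
The vector $\xi_k=d_k+3g_k+6g_{k+1}$ vanishes on the extremal zigzag. In Case A it satisfies
$$\frac{\|\xi_k\|^2}{\|g_k\|^2}=v_k+9-6r_k-12l_kr_k+36a_kT_k,\tag{22}$$
$$\frac{\xi_k^Tg_k}{\|g_k\|^2}=3-r_k-6\mu_k,\qquad\frac{\xi_k^Td_k}{\|g_k\|^2}=v_k-3r_k-6l_kr_k.\tag{23}$$

A *stretch of level* $\varepsilon_0\le1/250$ is a set of consecutive steps $k$ on which
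$$0<e_k,e_{k+1}\le\varepsilon_0,\qquad e_k+a_k\le2.01\,e_{k+1}.\tag{24}$$

**Lemma 3.** *On a stretch, $T_k\le C$. For each $D>0$ there are $M$ and $\varepsilon_0$ such that any $M$ consecutive steps of a stretch of level at most $\varepsilon_0$ include two steps $k,k+1$ with $D_k,D_{k+1}\le D$.*

*Proof.* Scale the spectrum of $A$ into $[1,\kappa]$. Then $h_k/\kappa\le\alpha_kv_k\le h_k$. The inequality $\|Ad_k\|^2\le\kappa\,d_k^TAd_k$ gives $v_k(1+T_k)\le\kappa h_k^2$. The Cauchy-Schwarz inequality gives $v_k\ge r_k^2$ and $T_kv_k\ge l_k^2r_k^2$. Thus $v_k,T_k,\alpha_k$ stay in a compact subset of $(0,\infty)$.

Suppose the second assertion fails. Let $M\to\infty$ and $\varepsilon_0\to0$, and take a diagonal limit. We obtain infinite scalar sequences with $r_k=\rho_k=2$ and $l_k=1/4$, for which $D_k\not\to0$. By (22), $v_k\ge9$. By (6) and (20),
$$v_{k+1}=3+4T_kv_k,\qquad\frac{\alpha_kv_k}{\alpha_{k-1}v_{k-1}}=1-\frac{v_{k+1}-9}{2(v_k-3)}.$$
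Since $\alpha_kv_k$ is bounded away from zero, $\sum(v_k-9)<\infty$. Hence $v_k\to9$ and $T_k\to1/6$, a contradiction. $\square$

Near the extremal values, $P_k=\operatorname{span}(g_k,d_k)$ is a plane. Let $\Pi_k$ be the orthogonal projector onto $P_k^\perp$, and let $A_k$ be the compression of $A$ to $P_k$. Define
$$\zeta_k=6\Pi_kg_{k+1}=\Pi_k\xi_k,\qquad\psi_k=\frac{\|\zeta_k\|^2}{\|g_k\|^2},\qquad\Theta_k=\log\frac{5(\operatorname{tr}A_k)^2}{128\det A_k},$$
$$K_k=-\frac{400}9\Theta_k+\psi_{k+1}+\frac83\psi_k.$$

**Lemma 4.** *If $D=\max_{k-1\le j\le k+2}D_j$ is small enough, then*
$$K_k=6e_{k+2}+34e_{k+1}+16e_k-16e_{k-1}+3a_{k+1}+a_k-4a_{k-1}+O(D^2).\tag{25}$$
*If these steps also belong to a stretch, then*
$$6e_{k+2}-CD^2\le K_k\le C(e_{k+2}+D^2),\qquad D_k\le C(e_{k+2}+\psi_k+\psi_{k+1}+D^2).\tag{26}$$

*Proof.* A dot denotes the deviation from the extremal value, and we omit terms $O(D^2)$. By (23), $\psi_k$ agrees with (22) to this order. Using $l_kr_k=(1-e_{k+1})/(2-a_k)$, (6), and (21), we get
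$$\dot h_k=-e_k+\tfrac12e_{k+1}-\tfrac14a_k,\qquad\dot v_k=\psi_k-6e_k-6e_{k+1}-3a_k,$$
$$36\dot\mu_k=\dot v_{k+1}-\tfrac23\dot v_k+2e_{k+1},\qquad\dot\gamma_k=-\dot\mu_k+2\dot h_k-\tfrac43\dot h_{k-1}.$$
By (21), with the index $k$ suppressed,
$$\frac{(\operatorname{tr}A_k)^2}{\det A_k}=\frac{[\gamma v+h-2r(1+\mu)]^2}{[h\gamma-(1+\mu)^2]\,[v-r^2]}.$$
At the extremal values, $h=3/2$ and $\gamma=11/6$, and the three brackets equal $40/3$, $25/18$, and $5$. Differentiation gives
$$100\,\Theta_k=81\dot\mu_k-63\dot h_k-36\dot h_{k-1}+\tfrac{15}2\dot v_k-45e_k.\tag{27}$$
Eliminating $\dot\mu_k$, we obtain
$$\tfrac{400}9\Theta_k=\dot v_{k+1}+\tfrac83\dot v_k+2e_{k+1}-20e_k-28\dot h_k-16\dot h_{k-1},$$
and substitution yields (25). On a stretch,
$$16e_{k-1}+4a_{k-1}-16e_k\le16.16\,e_k\le34e_{k+1}.$$
With (24), this gives the bounds on $K_k$. The bound on $D_k$ follows from the formulas for $\dot v_k$ and $\dot\mu_k$. $\square$

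**Lemma 5.** *There are an integer $L\ge1$ and constants $D^\circ,c_0>0$, depending only on $\kappa$, with the following properties.*

*(i) If $D_{k-1},D_k,D_{k+1}\le D^\circ$, then $|\Theta_{k+1}-\Theta_k|\le C(\psi_{k-1}+\psi_k)$.*

*(ii) If $D_j\le D^\circ$ for $k-1\le j\le k+L+2$, then $K_{k+L}-K_k\ge c_0(\psi_k+\psi_{k+1})$.*

*Proof.* Shift indices so that $k=1$, and scale so that $\|g_0\|=\alpha_1=1$. The Rayleigh quotient of $d_1$ is close to $1/6$, so the spectrum of $A$ lies in $I=[1/(7\kappa),\kappa]$. Step 3 will choose $L$ from $I$ alone. For fixed $L$, the symbol $o(\cdot)$ refers to $D^\circ\to0$ and is uniform in the dimension.

Let $\zeta=\max_{0\le j\le L+2}\|\zeta_j\|$. By (20), (22), and (23), we have $\zeta=o(1)$, $\alpha_j=1+o(1)$, $\beta_j=\frac13+o(1)$, $\|g_j\|^2=6^{-j}+o(1)$, and
$$\zeta_j=6g_{j+1}+(3+o(1))g_j+(1+o(1))d_j.\tag{28}$$

*Step 1: the change of $\Theta_j$.* The plane $P_{j+1}=\operatorname{span}(g_{j+1},d_j)$ is the graph of a linear map $Y:P_j\to P_j^\perp$. Put $S=\Pi_jA|_{P_j}$ and $S'=\Pi_{j+1}A|_{P_{j+1}}$. Since $g_j,d_{j-1}\in P_j$, equation (28) gives $\Pi_jg_{j-1}=\zeta_{j-1}/3+o(\|\zeta_{j-1}\|)$. Up to errors $o(\|\zeta_{j-1}\|+\|\zeta_j\|)$, therefore,
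$$Yd_j=0,\qquad Yg_j=-\tfrac13\zeta_j,\qquad Sd_j=\tfrac16\zeta_j,\qquad Sg_j=-\tfrac16\zeta_j-\tfrac19\zeta_{j-1}.\tag{29}$$

By (21), up to $o(1)$, the eigenpairs of $A_j$ are
$$\lambda=\tfrac43-3z,\qquad p=(1-3z)g_j-zd_j,\qquad\|p\|^2=2(1-z)6^{-j},\qquad z=\pm\tau.$$
The same formula at index $j+1$ gives the vector $zp+o(1)$.

Pulled back from $P_{j+1}$ to $P_j$, the forms $I$ and $A$ become $I+Y^TY$ and $A_j+Y^TS+S^TY+Y^TAY$. For an exact eigenpair $(\lambda,p)$, the eigenvalue thus changes by
$$\frac{(Yp)^T(2Sp+(A-\lambda)Yp)}{\|p\|^2}+O(\|Y\|^4+\|S\|^4).$$
Together with (29), this proves (i), which uses only the three indices named there.

With $p'=p+Yp$, the numerator equals $(Yp)^T(Sp+S'p')+O(\zeta^3)$. Applying (29) at $j$ and $j+1$ gives, up to $o(\zeta)$,
$$Yp=z(1-2z)\zeta_j,\quad Sp=\frac{1-2z}6(2z\zeta_{j-1}-\zeta_j),\quad S'p'=\frac{1-2z}6(2\zeta_j-6z\zeta_{j+1}).$$
Hence $\log\lambda$ changes by
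$$\frac{z(3-2z)}{50}\,6^j\,\zeta_j^T(\zeta_j+2z\zeta_{j-1}-6z\zeta_{j+1})+o(\zeta^2).$$
At the extremal values, $\partial\Theta/\partial\log\lambda=-9z/4$. We sum over both signs of $z$ and write $\chi_j=6^{j/2}\zeta_j$. The result is $K_{j+1}-K_j=\Psi_j+o(\zeta^2)$ for $1\le j\le L$, where
$$\Psi_j=\|\chi_{j+2}\|^2+\tfrac53\|\chi_{j+1}\|^2-\tfrac23\|\chi_j\|^2-\tfrac83\tau\chi_{j-1}^T\chi_j+\tfrac43\tau\chi_j^T\chi_{j+1}.\tag{30}$$

*Step 2: a recurrence for $\zeta_j$.* We have $\alpha_jAd_j=g_{j+1}-g_j$ and $g_j=\beta_jd_{j-1}-d_j$. So both $(g_j)$ and $(d_j)$ satisfy
$$u_{j+1}=(\tfrac43-A)u_j-\tfrac13u_{j-1},\tag{31}$$
with errors $o(1)$ in the scalar coefficients. By (29), $\Pi_j-\Pi_1$ and $\Pi_1A(I-\Pi_1)$ are $O(\zeta)$. In particular, $\Pi_1$ maps $g_j,d_j,Ag_j,Ad_j$ to vectors of size $O(\zeta)$. Equation (28) now gives
$$\Pi_1\xi_j=\zeta_j+o(\zeta),\qquad\Pi_1A\xi_j=A\zeta_j+o(\zeta).$$
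Applying $\Pi_1$ to the two recurrences shows that $(\zeta_j)$ satisfies (31) for $1\le j\le L+1$, with error $o(\zeta)$. It therefore differs by $o(\zeta)$ from the exact solution with the same $\zeta_0,\zeta_1$, and $\zeta\le C(\|\zeta_0\|+\|\zeta_1\|)$.

*Step 3: positivity.* It remains to find $L$ such that $\sum_{j=1}^L\Psi_j$ is uniformly positive definite in $(\zeta_0,\zeta_1)$ on exact solutions of (31). After diagonalizing $A$, we may take scalar solutions with $A=\lambda\in I$ and $\zeta_0^2+\zeta_1^2=1$.

Sum (30) and discard the nonnegative terminal expression $\chi_L^2+\frac43\tau\chi_L\chi_{L+1}+\frac83\chi_{L+1}^2+\chi_{L+2}^2$. This gives
$$\sum_{j=1}^L\Psi_j\ge F_L:=\sum_{j=1}^{L-1}\big(\chi_j^2+\chi_{j+1}^2-\tfrac43\tau\chi_j\chi_{j+1}\big)-\tfrac83\tau\chi_0\chi_1-\tfrac53\chi_1^2-\chi_2^2.$$
The functions $F_L$ are continuous in $(\lambda,\zeta_0,\zeta_1)$ and nondecreasing in $L$. By compactness, it suffices to show that $\lim F_L>0$ at each point.

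If $\sum\chi_j^2=\infty$, the limit is infinite. Otherwise $\lim F_L=\sum_j\Psi_j$. The characteristic roots of (31) have product $1/3$, so in this case $\zeta_j=\zeta_0y^j$ for a real $y$ with $0<|y|<\tau$. Since
$$\lambda=\frac{(1-y)(3y-1)}{3y}>0,$$
we have $(3y-1)/y>0$. Finally,
$$\frac{\Psi_j}{\chi_j^2}=36y^4+10y^2+\frac43y-\frac23-\frac4{9y}=\frac{3y-1}{9y}\Big[3y^2(6y+1)^2+39y^2+18y+4\Big]>0.$$
This proves (ii). $\square$

**Theorem 6.** *For every $\kappa\ge1$ there is $c(\kappa)>0$ with the following property. If $\sigma\le1/4+c(\kappa)$, then every run of method (4) on a strictly convex quadratic with condition number at most $\kappa$, in any dimension, satisfies (3) with $c=c(\kappa)$.*

*Proof.* Let $\sigma\le1/4+\varepsilon/4000$, where $\varepsilon>0$ will be chosen last. We show that $e_k\ge\varepsilon$ for all $k$. Then (6) gives $r_k\ge\varepsilon/4$, and the theorem follows.

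Suppose that $N$ is the first index with $e_N<\varepsilon$. For $k<N$, (6) gives
$$e_{k+1}\ge\tfrac12e_k+\tfrac14a_k(2-e_k)-\tfrac1{1000}e_k.$$
Thus $e_k\le2.01e_{k+1}$. Given $\varepsilon_0\le1/250$, let $k_0-1$ be the last index before $N$ with $e_{k_0-1}>\varepsilon_0$. The steps $k_0,\dots,N-1$ form a stretch of level $\varepsilon_0$, with $e_{k_0}\ge\varepsilon_0/3$. Its length tends to infinity as $\varepsilon\to0$. Put $\bar e_k=\max_{k\le j\le N}e_j$, so that $\bar e_k\le2.01\bar e_{k+1}$.

*Step 1: bounded growth.* We claim that within the stretch
$$D_{k+1}\le C(D_{k-1}+D_k+\bar e_k),\tag{32}$$
provided $D_{k-1},D_k,\varepsilon_0$ are small. By (6), $v_{k+1}-9=O(D_k+\bar e_k)$. Equations (22) and (23), the bound on $T_{k+1}$, and the Cauchy-Schwarz inequality then give $D_{k+1}^2=O(D_k+\bar e_k)$. By Lemma 5(i), $\Theta_{k+1}=O(D_{k-1}+D_k+\bar e_k)$. Now solve (27) at index $k+1$ for $\dot\mu_{k+1}$. The omitted terms there are $O(D_{k+1}^2+\bar e_k^2)$, so (32) follows.

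*Step 2: trapping.* Let $k_0+2\le k\le N-L-3$, and suppose that $D_{k-2},D_{k-1},\varepsilon_0$ are small. By (32), all $D_j$ in the window of Lemma 5(ii) are $O(D_{k-2}+D_{k-1}+\bar e_k)$. That lemma bounds $\psi_k+\psi_{k+1}$ by $(K_{k+L}-K_k)/c_0$. Both parts of (26) then give
$$D_k\le C\bar e_k+C(D_{k-2}+D_{k-1})^2.\tag{33}$$

Choose $D$ so small that the last term is at most $\frac1{10}\max\{D_{k-2},D_{k-1}\}$ whenever this maximum is at most $D$. We also require that $L+3$ applications of (32), starting from values at most $D$, stay in its range of validity and below $D^\circ$. Next choose $M$ and $\varepsilon_0\le D$ by Lemma 3, with $C\varepsilon_0\le D/2$.

Then $D_{k_*},D_{k_*+1}\le D$ for some $k_*\le k_0+M$. At these indices $\bar e_k$ is bounded below independently of $\varepsilon$. Use induction in (33), noting that $\bar e_{k-2}\le5\bar e_k$, and use (32) for the last $L+2$ steps. We obtain
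$$D_k\le\min\{D^\circ,\,B\bar e_k\}\qquad(k_*\le k<N),\tag{34}$$
where $B$ depends only on $\kappa$.

*Step 3: contradiction.* Fix a small $\varepsilon_1>0$, depending only on $\kappa$, and take $\varepsilon<\varepsilon_1$. Let $k+2$ be the last index before $N$ with $e_{k+2}>\varepsilon_1$. For small $\varepsilon_1$ we have $k>k_*$. Also $\bar e_{k-1}\le C\varepsilon_1$, so (26) and (34) give
$$K_k\ge6\varepsilon_1-C\varepsilon_1^2\ge\varepsilon_1.$$
By Lemma 5(ii), $K_k\le K_{k+L}\le\dots\le K_{k'}$ for some $k'\in[N-L-2,N-3]$. But $\bar e_{k'-1}\le C\varepsilon$, so $K_{k'}\le C\varepsilon$. This is impossible for small $\varepsilon$. $\square$

## 4. A Nonquadratic Example and Discussion

If the curvature may drift slowly, a run can move along the family (8). The gain in Theorem 6 then disappears.

**Theorem 7.** *There is a constant $\Lambda>1$ such that the following hold in the class of $\Lambda^{-1}$-strongly convex functions on $\mathbb R^2$ with $\Lambda$-Lipschitz gradient.*

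*(i) One such function has an infinite run of method (4) with $\sigma=1/4$ and $\liminf r_k=0$.*

*(ii) For every $\sigma>1/4$, one such function has a run which ends in an ascent direction.*

We use the interpolation theorem of Taylor, Hendrickx, and Glineur [13, Theorem 4], which was applied to CG methods in [10]. For $0<\mu<\Lambda$, finitely many triples $(x_i,g_i,f_i)$ are interpolated by a $\mu$-strongly convex function with $\Lambda$-Lipschitz gradient if and only if, for all $i,j$,
$$B_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2+\mu\Lambda\|x_i-x_j\|^2-2\mu(g_i-g_j)^T(x_i-x_j)}{2(\Lambda-\mu)}.$$
The Arzelà-Ascoli theorem extends this to countably many triples. In particular, if
$$B_{ij}\ge c\big(\|x_i-x_j\|^2+\|g_i-g_j\|^2\big)\quad\text{for all }i,j,\tag{35}$$
with $0<c\le1$, then we may take $\Lambda=\mu^{-1}=2/c$.

*Proof of Theorem 7.* We prescribe gradients and step lengths. Directions and points are then defined by (1) and (4), and function values by (7). Fix a small absolute constant $\omega>0$. All implied constants below are absolute. The run consists of cycles, and the $m$th cycle uses $\varepsilon=\omega/m$. Each cycle starts with $d=-g+O(\omega\|g\|)$ and has three parts.

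*Step 1: a ramp.* Let $\hat\rho_k$ increase from $\varepsilon$ to $2-\varepsilon$, and let $\alpha_k$ increase from $\omega^2$ to 1. Both $\hat\rho_k$ and $\log\alpha_k$ change by at most $\varepsilon^2$ per step. Take $g_k$ from (8) with $\rho=\hat\rho_k$, after one rotation and scaling to match the first gradient.

Then $\rho_k=\hat\rho_k+O(\varepsilon^2)\in(0,2)$, so PRP is used. The recursion for $d_k/\|g_k\|$ contracts with factor at most $2\tau<1$. After $j$ steps, this vector is therefore within $O(\varepsilon^2+\omega(2\tau)^j)$ of its value in (8). The error is $O(\omega)$ throughout and $O(\varepsilon^2)$ once $\hat\rho_k\ge1$. By (9),
$$0<l_k<\tfrac14,\qquad(1+l_k)r_k\ge1,\qquad\|d_k\|\le3.1\|g_k\|.$$
Let $x_N$ be the last point of the ramp. In suitable orthonormal coordinates, and after division by $\|g_N\|$, we have $g_N=(1,0)$ and $d_N=(-2,\sqrt5)+O(\varepsilon)$.

*Step 2: an overshoot.* Take $\alpha_N=\omega$ and, in these coordinates,
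$$g_{N+1}=\Big(-(1-\varepsilon)T,\ \sqrt{T-(1-\varepsilon)^2T^2}\Big).$$
Then $\rho_N=2-\varepsilon$. The function $2T+\sqrt{5T(1-T)}$ is below $1/2$ at $T=1/30$ and above $1/2$ at $T=1/25$. So some $T$ in this interval gives $l_N=-1/4$. By (6), $0<r_{N+1}=O(\varepsilon)$ and $0.1\le v_{N+1}\le1$.

*Step 3: a return.* With $s=r_{N+1}/v_{N+1}$, take $\alpha_{N+1}=\omega^2s$ and $g_{N+2}=g_{N+1}+sd_{N+1}$. Then $l_{N+1}=0$ and $g_{N+2}^Tg_{N+1}=\|g_{N+2}\|^2$. Thus NPRP is used, and $\beta_{N+2}=O(\varepsilon^2)$. The next cycle starts at $x_{N+2}$.

*Step 4: interpolation.* Gradient norms never increase, and $\alpha_k\|g_k\|$ at least halves at each ramp step. Hence, for all $j>N$,
$$\|g_j\|\le\tfrac15\|g_N\|,\qquad x_j-x_{N+1}=O(\omega^2\|g_N\|),\qquad f_j-f_{N+1}=O(\omega^2\|g_N\|^2).\tag{36}$$
Let $i<j$, and let $N$ belong to the cycle containing step $i$.

*Case 1: $j\le N$.* For the exact zigzag with its parameters frozen at index $i$,
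$$B_{ij}=B_{ji}=\tfrac12(g_i-g_j)^TA^{-1}(g_i-g_j)\ge\tfrac1{15}\alpha_i\|g_i\|^2.$$
At step $k$ the parameters have drifted by $O((k-i)\varepsilon^2)$, and the steps decay geometrically. The actual values thus differ from these by $O(\omega\alpha_i\|g_i\|^2)$.

*Case 2: $i<N<j$.* Since $\|g_N\|\le\alpha_i\|g_i\|$, equation (36) gives $B_{ji}=B_{Ni}+O(\omega\alpha_i\|g_i\|^2)$. Also,
$$B_{ij}=\sum_{k=i}^{N-1}\big(f_k-f_{k+1}+\alpha_kg_j^Td_k\big)+O(\omega\|g_N\|^2).$$
Each summand is at least $(1/2-3.1\tau/5)\alpha_k\|g_k\|^2\ge\alpha_k\|g_k\|^2/5$.

*Case 3: $i=N$.* By (7) and (36),
$$B_{jN}=\big(\tfrac58r_N+O(\omega)\big)\omega\|g_N\|^2,\qquad B_{Nj}\ge\big(\tfrac38r_N-0.62-O(\omega)\big)\omega\|g_N\|^2.$$
Both exceed $\omega\|g_N\|^2/10$.

*Case 4: $i=N+1$.* For $j=N+2$ we have $x_i-x_j=\omega^2(g_i-g_j)$ and $B_{ij}=B_{ji}=\frac12\omega^2\|g_i-g_j\|^2$. For $j>N+2$, both quantities differ from those of the pair $(N+2,j)$ by $O(\varepsilon\omega^2\|g_i\|^2)$.

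In every case $\|x_i-x_j\|+\|g_i-g_j\|=O(\|g_i\|)$. So (35) holds with $c$ a fixed multiple of $\omega^2$. Every step satisfies (2) with $\sigma=1/4$, and $r_{N+1}\to0$ over the cycles. This proves (i).

For (ii), use one ramp and an overshoot with $l_N=-\sigma'$, where $\sigma'\in(1/4,\sigma]$ is close to $1/4$. The same estimates apply. If $\varepsilon$ is small enough, then $r_{N+1}=1-4\sigma'+O(\varepsilon)<0$. $\square$

The function in (i) satisfies Assumptions 1 and 2 of [1]. Theorem 3 of [1] is therefore false at the endpoint $\sigma=1/4$, although it is correct for $\sigma<1/4$ and, by Theorem 6, at the endpoint on each strictly convex quadratic. The example does not contradict global convergence. Its gradients tend to zero, and convergence proofs of this type can dispense with sufficient descent [9].

Our examples select particular steps among those that (2) permits. They do not describe the behavior of a specific line search code.

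## 5. Conclusion

The constant $1/4$ is the largest SWP parameter that guarantees descent for PRP$^{**}$ on all strictly convex quadratics, and no other restart formula can raise it. On quadratics of bounded condition number it can be raised, uniformly in the dimension. On strongly convex functions it is already optimal in two variables at a fixed condition number. Since $c(\kappa)$ comes from a compactness argument, the rate at which the quadratic threshold decreases to $1/4$ as $\kappa\to\infty$ remains open.
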